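# Graph as Point Set at Finite Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph-to-set method of Wang, Li and Zhang gives each node spectral coordinates, from which their Point Set Transformer (PST) reads arbitrarily long shortest path distances in one layer. This guarantee assumes an exact eigendecomposition. We determine what remains when the eigensolver has backward error $\varepsilon$. On graphs of maximum degree $\Delta$, above an absolute constant, the largest distance that $T$ layers can compute is $\Theta(3^T\log_\Delta(1/\varepsilon))$. For spectral invariant networks it is $\Theta(T\log_\Delta(1/\varepsilon))$. The limitation holds for the adjacency, Laplacian, signless Laplacian and normalized matrices. It allows unlimited width and discontinuous eigenvalue functions, and it needs no complexity assumption. We also find the threshold for approximate distances. With Laplacian coordinates of polynomial precision on $n$ nodes, constant depth separates distance $K$ from distance $4K^{1/3}n^{2/3}$. Once $K$ exceeds a constant, it cannot separate $K$ from $K^{1/3}n^{2/3-\gamma}$ for any fixed $\gamma>0$. Effective resistance alone attains this threshold.

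## 1. Introduction

Long-range interaction is a main reason to give graph networks spectral features. Wang et al. (2024) make this advantage precise. Their parameterized symmetric rank decomposition (PSRD) converts a graph into points whose inner products include the entries of $A^k$ for every $k$. The shortest path distance (spd) is the first $k$ at which the entry is nonzero, so one attention layer can compute it. In contrast, they show that $T$ rounds of 2-FWL resolve distances only up to $2^T$.

This computation tests whether a sum of exponentially large terms is exactly zero, whereas a numerical eigensolver only diagonalizes a matrix close to its input. The sensitivity of $A^k$ might be an artifact of one formula. PSRD can learn any function of the eigenvalues, and PST can keep updating the coordinates. We therefore ask: *how far can the point set see when the decomposition has finite precision?*

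Let $b=\log_\Delta(1/\varepsilon)$ be the number of correct base-$\Delta$ digits. We prove that $T$ layers compute distances up to

$$\Theta(3^T\,b)$$

and no further (Theorem 5.1). Each digit buys a constant number of hops, and each layer triples the range. On $n$-node graphs with $K\le n^{1-\gamma}$, computing distances up to $K$ in constant depth needs $\Theta(K\log n)$ bits. With $O(\log n)$ bits, it needs $\log_3K\pm O(1)$ layers. The unbounded advantage in depth over 2-FWL thus becomes a constant factor. We then show that even a rough approximation is out of reach at constant depth and polynomial precision: in the worst case, the whole Laplacian spectrum does essentially no better than effective resistance (Theorem 5.3).

**Differences from decay and stability bounds.** Classical estimates show that a smooth function of a sparse matrix has small entries between distant nodes (Demko et al., 1984). They do not give our results, for two reasons.

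- They require a regular filter. Here the eigenvalue function is arbitrary and may isolate a single eigenvalue. We instead move the matrix by an exponentially small amount, after which *every* function of it ignores a long path.
- Laplacian filters need not decay at all, since resistance is a global quantity. We leave this global information intact and localize only the part that distinguishes two candidate targets.

In summary, this paper gives a depth–precision trade-off for spectral point sets that is tight up to constants, together with the optimal exponents for approximating distance.

## 2. Preliminary

Graphs are simple and undirected, with adjacency matrix $A$ and degree matrix $D$. The *standard matrices* are $A$, $L=D-A$, $D+A$, $\hat A=D^{-1/2}AD^{-1/2}$ and $I-\hat A$. Isolated nodes have zero rows in $\hat A$. Norms are Euclidean and operator norms.

**Definition 2.1.** An *$\varepsilon$-decomposition* of a symmetric $n\times n$ matrix $Z$ is a pair $(U,\Lambda)$ with $U\in O(n)$ such that $\tilde Z=U\operatorname{diag}(\Lambda)U^T$ satisfies $\|\tilde Z-Z\|\le\varepsilon$.

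This is the usual backward error model (Golub and Van Loan, 2013). We keep all $n$ eigenpairs. Discarding null vectors, as the original method does, amounts to choosing an eigenvalue function that vanishes at zero.

**Coordinates.** A PSRD channel is $U\operatorname{diag}(f(\Lambda))$, where $f$ is permutation-equivariant. Equal eigenvalues receive equal values, so the channel equals $g(\tilde Z)U$ for some $g:\mathbb R\to\mathbb R$, which may depend on the spectrum.

**Networks.** Node $i$ holds scalars $s_i$, initialized by its features, and a matrix $v_i$ with $n$ rows, whose columns are its coordinates in the different channels. A PST layer applies a mixer and then attention with heads $h$:

$$s_i'=\phi_1(s_i,v_i^Tv_i),\qquad v_i'=v_i\,\phi_2(s_i,v_i^Tv_i),\qquad a^h_{ij}=\phi_3^h(s_i',s_j',v_i'^Tv_j'),$$

$$s_i\leftarrow\phi_4\Big(s_i',\big(\textstyle\sum_ja^h_{ij}s_j'\big)_h\Big),\qquad v_i\leftarrow v_i'C_0+\textstyle\sum_h\sum_ja^h_{ij}v_j'C_h .$$

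The output is a function of the multiset of final scalars. The functions $\phi$, the matrices $C_h$, the widths and the number of heads are unrestricted. This form contains the layers of both PST and Point Set DeepSet in Wang et al. (2024).

A network is *invariant* if it never changes $v_i$. This case contains the eigenspace projection networks of Zhang et al. (2024).

**Task.** Node features mark a source $\alpha$ and a target $\omega\ne\alpha$. A network solves a task *at precision $\varepsilon$* if it is correct for every admissible marked graph and every $\varepsilon$-decomposition of the chosen matrix. It *computes distances up to $K$* if it outputs $\min(\operatorname{spd}(\alpha,\omega),K+1)$.

## 3. Hiding a Path from the Point Set

In this section, we construct graphs with two possible targets that lie at different distances from the source but look alike to every spectral filter. All proofs are in Appendix A.

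### 3.1 Mirror Chains

**Definition 3.1.** A *mirror chain* of length $q$ is a graph with the following structure.

- Its nodes are partitioned into $V_+,V_-,V_0$, with no edge between $V_+$ and $V_-$. An involutive automorphism $\sigma$ exchanges $V_+$ and $V_-$ and fixes every node of $V_0$.
- Its nodes are also partitioned into $\sigma$-invariant *cells* $0,\dots,q$. Cell $0$ is $\{\alpha,\sigma\alpha\}$ and cell $q$ is $\{\omega,\sigma\omega\}$, where $\alpha,\omega\in V_+$.
- For each $1\le c\le q$, one edge $y_{c-1}x_c$ inside $V_+$ joins cell $c-1$ to cell $c$. These edges and their mirror images are the only edges between cells.

Write $c(x)$ for the cell of $x$. The *block* $B_c$ is the principal submatrix of $Z$ on the nodes of $V_+$ in cell $c$. For an inner cell, $0<c<q$, its *terminals* are $x_c$ and $y_c$.

The two candidate targets are $\omega$ and $\sigma\omega$. A path from $\alpha$ to $\sigma\omega$ must make a detour through $V_0$. Only eigenvectors that change sign under $\sigma$ can distinguish the targets, and these are governed by the blocks.

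**Definition 3.2.** A symmetric matrix $B$ with terminals $x,y$ is a *$\kappa$-insulator* if there are a symmetric matrix $\tilde B$ and an orthogonal projector $\Pi$ commuting with $\tilde B$ such that

$$\|\tilde B-B\|\le\kappa,\qquad\|(I-\Pi)e_x\|\le\kappa,\qquad\|\Pi e_y\|\le\kappa .$$

**Proposition 3.3.** Let $Z$ be a standard matrix of a mirror chain whose inner blocks are $(\varepsilon/5)$-insulators. There is a symmetric $\tilde Z$ with $\|\tilde Z-Z\|\le\varepsilon$ such that, for every $g:\mathbb R\to\mathbb R$, the matrix $F=g(\tilde Z)$ satisfies

$$F_{\sigma x,\sigma y}=F_{xy}\ \text{ for all }x,y,\qquad F_{x,\sigma y}=F_{xy}\ \text{ whenever }|c(x)-c(y)|\ge2. \tag{1}$$

Intuitively, each insulator splits into a left half and a right half. The right half of one cell interacts only with the left half of the next. The error is incurred once and does not grow with the length of the chain.

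### 3.2 Insulators from Unweighted Graphs

**Theorem 3.4.** Let $q\ge2$.

(a) Let $Z$ be any standard matrix, $\Delta\ge1026$, and $b=\log_\Delta(1/\varepsilon)\ge4$. There is a connected mirror chain of length $q$ and maximum degree at most $\Delta$ whose inner blocks are $(\varepsilon/5)$-insulators, with

$$\operatorname{spd}(\alpha,\omega)=O(qb),\qquad\operatorname{spd}(\alpha,\sigma\omega)=\operatorname{spd}(\alpha,\omega)+2 .$$

It has $O(\Delta\cdot\operatorname{spd}(\alpha,\omega))$ nodes. The implied constants are absolute.

(b) Let $Z=L$ and fix $\gamma,C>0$. There are $K_0,n_0$, depending only on $q,\gamma,C$, such that the following holds for integers $n\ge n_0$ and $K_0\le K<K'\le K^{1/3}n^{2/3-\gamma}$. Some connected mirror chain of length $q$ on at most $n$ nodes has $(n^{-C}/5)$-insulators as inner blocks, and

$$\operatorname{spd}(\alpha,\omega)\le K,\qquad\operatorname{spd}(\alpha,\sigma\omega)\ge K' .$$

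Each cell is a path divided into sections. A section damps all eigenvectors in one range of eigenvalues, and the ranges together cover the real line. Part (a) needs two sections. In part (b), the detour through $V_0$ must be long yet have low resistance. We build it from consecutive complete bipartite graphs, and the number of nodes this takes produces the exponent $2/3$.

## 4. Point Set Transformer on Mirror Chains

Proposition 3.3 concerns the input coordinates. The next statement controls everything that later layers derive from them.

**Proposition 4.1.** Let $\tilde Z$ satisfy (1) for every $g$ on a mirror chain of length $q$, and give the network an eigendecomposition of $\tilde Z$. If $q\ge4\cdot3^T$, every $T$-layer PST has the same output for the marks $(\alpha,\omega)$ and $(\alpha,\sigma\omega)$. For invariant networks, $q\ge9T$ suffices.

An inner product of two channels doubles the number of cells across which the two sides of the mirror can be compared. Applying the resulting attention matrix to a third channel triples it.

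## 5. Expressivity

We now combine these constructions with matching algorithms, first for exact distances and then for approximate ones.

### 5.1 Exact Distance

The *reach* of a class of networks is the largest $K$ such that one of them computes distances up to $K$, at precision $\varepsilon$, on all graphs of maximum degree at most $\Delta$.

**Theorem 5.1.** Let $Z$ be any standard matrix, $\Delta\ge1026$, $b=\log_\Delta(1/\varepsilon)\ge4$, and $T\ge1$. The reach of $T$-layer PSTs is $\Theta(3^Tb)$. The reach of $T$-layer invariant networks is $\Theta(Tb)$. The implied constants are absolute.

With exact input, both classes have infinite reach after one layer. At finite precision, updating the coordinates gives an exponential advantage over keeping them fixed.

**Corollary 5.2.** Fix $\gamma>0$. Let $n$ be sufficiently large, $b=\log_n(1/\varepsilon)\ge4$, and $b\le K\le n^{1-\gamma}$. For every standard matrix, the least depth of a PST that computes distances up to $K$ at precision $\varepsilon$, on all graphs with at most $n$ nodes, is

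$$\log_3(K/b)\pm O_\gamma(1).$$

The construction also constrains networks that receive exact input. Suppose a $T$-layer PST computes distances up to $K$ from exact decompositions at maximum degree $\Delta\ge1026$, and $K/3^T$ exceeds an absolute constant. Choose $b=\Theta(K/3^T)$ so that the chain of Theorem 3.4(a), with $q=4\cdot3^T$, has $\operatorname{spd}(\alpha,\omega)\le K$. The two outputs differ by at least $1$ on $Z$ and coincide on $\tilde Z$. Hence the network's Lipschitz constant as a function of $Z$ is at least $\Delta^{\Omega(K/3^T)}$.

### 5.2 Approximate Distance

The *$(K,K')$-gap problem* asks whether $\operatorname{spd}(\alpha,\omega)\le K$ or $\operatorname{spd}(\alpha,\omega)\ge K'$, given that one of the two holds.

**Theorem 5.3.** Let $Z=L$, consider graphs with at most $n$ nodes, and let $1\le K<K'\le n$ be integers.

(a) If $K'\ge4K^{1/3}n^{2/3}$, one invariant layer solves the gap problem at precision $n^{-4}/10$.

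(b) Fix $\gamma,C>0$ and a depth $T$. There are $K_0,n_0$ such that, if $n\ge n_0$, $K\ge K_0$ and $K'\le K^{1/3}n^{2/3-\gamma}$, no $T$-layer PST solves the gap problem at precision $n^{-C}$.

Part (a) uses a single regularized effective resistance. Part (b) shows that learned filters, further channels and any constant number of layers cannot improve its exponents. In particular, they cannot always distinguish a constant distance from a distance of $n^{2/3-\gamma}$.

Adjacency coordinates do worse. The chain of Theorem 3.4(a) has the same blocks for $Z=A$ after $V_0$ is deleted. Therefore $T$ layers cannot distinguish a distance of $O(3^Tb)$ from the absence of any path.

## 6. Related Work

**Spectral Graph Networks.** Wang et al. (2024) and Zhang et al. (2024) show that exact spectral data determine shortest path distances. Gai et al. (2025) characterize spectral invariant networks by homomorphism counts, also with exact data. Zhang et al. (2023) use resistance distance in graph transformers. Huang et al. (2024) design stable eigenvector encodings, and Flora et al. (2026) study truncated ones. Bechler-Speicher et al. (2026) prove that decoding an edge from Laplacian tokens requires parameter norms that grow polynomially with the degree. They also leave open whether precision obstructs the recovery of random-walk features. Our bounds concern distances, retain the whole spectrum, and force exponential sensitivity.

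**Depth of Transformers on Graphs.** Sanford et al. (2024) and Bechler-Speicher et al. (2026) give logarithmic depth lower bounds for connectivity under complexity assumptions, for edge and adjacency tokens. The closest result is that of Ye et al. (2025). With adjacency input, a $T$-layer disentangled transformer with nonnegative weights solves connectivity exactly up to diameter $3^T$. The tripling in our algorithm is the same mechanism as theirs. Our contribution is to prove a limit of this form for spectral input, where exact arithmetic permits no such limit, and to determine its dependence on precision.

**Mathematical Tools.** Exponential decay in the spectral gaps of a periodic chain is classical (Teschl, 2000). Rounding almost invariant subspaces is familiar from work on almost commuting matrices (Hastings, 2009). Moving a twist along a chain goes back to Cai et al. (1992) and Fürer (2001). The resistance estimate in Theorem 5.3(a) is the cutset argument of Nash-Williams (1959). We prove each statement that we use.

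## 7. Conclusion

The range of a spectral point set encoder is proportional to the number of correct digits in its eigendecomposition. Equivariant attention triples this range per layer, while invariant layers only add to it. At polynomial precision and constant depth, effective resistance already gives the optimal exponents for approximating distance from Laplacian coordinates.

## 8. Limitations

The impossibility results are worst-case over graphs and over admissible solver errors. They do not cover non-equivariant networks or distances supplied by a separate algorithm. The matching algorithms retain null vectors, have unrestricted width, and use exact arithmetic after the eigensolver. We did not optimize the degree bound $1026$.

## A. Proof

### A.1 Proof of Proposition 3.3

Let $O$ have the orthonormal columns $(e_x-e_{\sigma x})/\sqrt2$ for $x\in V_+$. They span the vectors that change sign under $\sigma$. Since $Z$ commutes with $\sigma$ and has no entries between $V_+$ and $V_-$, we have $ZO=OH$, where $H$ is the principal submatrix of $Z$ on $V_+$. Moreover,

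$$H=\bigoplus_cB_c+E+E^T,\qquad E=\sum_{c=1}^qw_c\,e_{y_{c-1}}e_{x_c}^T,\qquad|w_c|\le1 .$$

Put $\kappa=\varepsilon/5$ and take $\tilde B_c,\Pi_c$ from Definition 3.2. In the end cells, take $\tilde B_c=B_c$, $\Pi_0=0$ and $\Pi_q=I$. Each projector acts within its own cell. Define

$$\tilde E=\sum_{c=1}^qw_c\,\big((I-\Pi_{c-1})e_{y_{c-1}}\big)\big(\Pi_ce_{x_c}\big)^T,\qquad\tilde H=\bigoplus_c\tilde B_c+\tilde E+\tilde E^T .$$

Each summand of $E$ changes by at most $2\kappa$. The summands occupy distinct block rows and distinct block columns, so $\|\tilde E-E\|\le2\kappa$. Thus $\|\tilde H-H\|\le5\kappa=\varepsilon$.

The subspaces $\ker\Pi_{c-1}\oplus\operatorname{ran}\Pi_c$, for $1\le c\le q$, form an orthogonal decomposition of $\mathbb R^{V_+}$. Each is invariant under $\tilde H$ and supported on two adjacent cells. Hence $g(\tilde H)_{xy}=0$ whenever $|c(x)-c(y)|\ge2$, for every $g$.

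Set $\tilde Z=Z+O(\tilde H-H)O^T$. It commutes with $\sigma$, which gives the first identity in (1). It also satisfies $\tilde ZO=O\tilde H$, so $FO=Og(\tilde H)$. For $x,y\in V_+$, this reads

$$F_{xy}-F_{x,\sigma y}=g(\tilde H)_{xy},$$

which gives the second identity. If a node lies in $V_-$, apply $\sigma$ to reduce to this case. If a node lies in $V_0$, the second identity follows from the first. ∎

### A.2 A Criterion for Insulators

Let $B$ be a symmetric $N\times N$ matrix with terminals $x,y$. A *cut* is a diagonal $0/1$ matrix $X$ with $Xe_x=e_x$ and $Xe_y=0$. It is *$\delta$-opaque* on a set of real numbers if $\|(BX-XB)\psi\|\le\delta$ for every unit eigenvector $\psi$ of $B$ with eigenvalue in that set.

**Lemma A.1.** Let $\delta>0$. If every interval of length $N\sqrt\delta$ has a $\delta$-opaque cut, then $B$ is a $2N\sqrt\delta$-insulator.

*Proof.* Put $\eta=\sqrt\delta$. Split the sorted spectrum into clusters at the gaps larger than $\eta$. Each cluster spans an interval of length at most $N\eta$. For cluster $j$, let $P_j$ be its spectral projector, $\lambda_j$ one of its eigenvalues, and $X_j$ a cut that is $\delta$-opaque on it. Then $\tilde B=\sum_j\lambda_jP_j$ is within $N\eta$ of $B$.

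Let $\psi$ be a unit eigenvector with eigenvalue $\lambda$ in cluster $j$. We have $(B-\lambda I)X_j\psi=(BX_j-X_jB)\psi$, and all other clusters are more than $\eta$ from $\lambda$. Therefore $\|(I-P_j)X_j\psi\|\le\delta/\eta=\eta$. Summing squares over an eigenbasis of the cluster and transposing gives

$$\|P_jX_j(I-P_j)\|\le\eta\sqrt{\operatorname{rank}P_j}.$$

Let $Y=\sum_jP_jX_jP_j$. Then $0\preceq Y\preceq I$, and $Y$ commutes with $\tilde B$. For a unit vector $e$, orthogonality of the ranges of the $P_j$ gives

$$\Big\|Ye-\sum_jP_jX_je\Big\|=\Big\|\sum_jP_jX_j(I-P_j)e\Big\|\le\eta\sqrt N .$$

Taking $e=e_x$ and $e=e_y$ bounds both $\|(I-Y)e_x\|$ and $\|Ye_y\|$ by $\eta\sqrt N$.

Let $\Pi$ be the spectral projector of $Y$ onto $[1/2,1]$. It commutes with $\tilde B$, and it satisfies $\|\Pi e\|\le2\|Ye\|$ and $\|(I-\Pi)e\|\le2\|(I-Y)e\|$ for all $e$. ∎

We obtain opaque cuts from a decay estimate.

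**Lemma A.2.** Let $t_0,\dots,t_{2p+1}\in[-1,1]$ and $0\le\theta\le1$. If $|t_j|\le\theta\max(|t_{j-1}|,|t_{j+1}|)$ for $1\le j\le2p$, then $|t_p|,|t_{p+1}|\le\theta^p$.

*Proof.* Induction on $k$ gives $|t_j|\le\theta^k$ for $k\le j\le2p+1-k$. ∎

In both constructions below, $V_+$ contains a path from $\alpha$ to $\omega$, called the *spine*. It enters and leaves each inner cell at the terminals. Every other part of the cell is attached at a single spine node. Thus each spine edge $uu'$ inside a cell defines a cut, with

$$\|(BX-XB)\psi\|\le|\psi(u)|+|\psi(u')|. \tag{2}$$

We describe only $V_+$ and $V_0$, since $V_-$ is the mirror image of $V_+$.

### A.3 Proof of Theorem 3.4(a)

**Construction.** Let $W=\lfloor(\Delta-2)/4\rfloor\ge256$ and $p=\lceil64b\rceil$. The spine of each inner cell consists of two consecutive sections, each with $2p+2$ nodes.

- In section I, each spine node $z$ has $W$ further neighbors in $V_0$, each adjacent only to $z$ and $\sigma z$.
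- In section II, each spine node has $4W$ leaves.

The maximum degree is $4W+2\le\Delta$, and each block has size $N\le20pW$. The spine has length $(q-1)(4p+4)+1$, and changing sides costs exactly two more edges. This proves the claims about distances and size.

The graph is bipartite, so $D+A$ is conjugate to $L$ by a diagonal sign matrix. This conjugation preserves insulators, as does the map $B\mapsto I-B$. It therefore suffices to treat $A$, $L$ and $\hat A$.

**Opacity.** Let $\psi$ be a unit eigenvector of the block with eigenvalue $\lambda$. Let $z$ be a spine node whose two spine neighbors $z^\pm$ lie in its own section. Eliminating any leaves from the eigenvalue equation gives

$$h(\lambda)\psi(z)=\psi(z^-)+\psi(z^+),$$

with $h$ as follows.

| Matrix | Section | $h(\lambda)$ | Range of $\lambda$ |
|---|---|---|---|
| $A$ | I | $\lambda$ | $\lvert\lambda\rvert\ge\sqrt W/2$ |
| $A$ | II | $\lambda-4W/\lambda$ | $\lvert\lambda\rvert\le\sqrt W$ |
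| $L$ | I | $W+2-\lambda$ | $\lambda\notin(W/2,2W)$ |
| $L$ | II | $4W+2-\lambda+4W/(\lambda-1)$ | $2\le\lambda\le3W$ |
| $\hat A$ | I | $(W+2)\lambda$ | $\lvert\lambda\rvert\ge1/4$ |
| $\hat A$ | II | $(4W+2)\lambda-4W/\lambda$ | $\lvert\lambda\rvert\le1/2$ |

On each listed range, $|h|\ge\sqrt W/2$. At the pole $\lambda=0$, the leaf equation forces $\psi(z)=0$. In either case,

$$|\psi(z)|\le\frac4{\sqrt W}\max|\psi(z^\pm)|\le W^{-1/4}\max|\psi(z^\pm)| .$$

By Lemma A.2 and (2), the middle edge of the section is $\delta$-opaque on its range, with $\delta=2W^{-p/4}$.

Since $p\ge32$, $W\ge256$ and $W\ge\sqrt\Delta$, we have

$$5\cdot2N\sqrt\delta\le300\,pW^{1-p/8}\le W^{1-p/16}\le\Delta^{-p/64}\le\varepsilon .$$

In particular, $N\sqrt\delta<1/4$. For each matrix, every interval of length at most $1/4$ lies in one of its two ranges. Lemma A.1 completes the proof. ∎

### A.4 Proof of Theorem 3.4(b)

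We may assume $\gamma\le1/6$ and $K'=\lfloor K^{1/3}n^{2/3-\gamma}\rfloor$, since these changes strengthen the claim. Then $K<n^{1-3\gamma/2}$ and $K'\ge\lfloor\sqrt n\rfloor$. Constants in this proof may depend on $q,\gamma,C$, and $n$ is sufficiently large.

**Parameters.** Set

$$W=\lceil n^{\gamma/2}\rceil,\qquad p=\lceil8(C+4)/\gamma\rceil,\qquad K_0=q(2/\gamma+3)(2p+2).$$

Let $S\ge1$ be the largest power of $W$ that is at most $K/K_0$, and put

$$w=\big\lceil2\sqrt{K'W/S}\,\big\rceil,\qquad m=4\max(W^2S,\;wK').$$

We have $w\le3\sqrt{K'W/S}\le K'$. Since $S>K/(K_0W)$,

$$wK'\le3\sqrt{K_0}\,Wn^{1-3\gamma/2}.$$

Together with $S\le K$, this gives $m=O(n^{1-\gamma/2})$.

**Construction.** A section of spacing $\ell$ is a path with *stations* $z_0,\dots,z_{2p+1}$, consecutive ones at distance $\ell$. Each inner cell has the following sections, joined in series by single edges.

- One *bare* section has spacing $1$ and no attachments.
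- For each $\ell=1,W,W^2,\dots,S$, one *leaf* section has spacing $\ell$ and $m$ leaves at each station.
- One *cable* section has spacing $S$ and a separate cable at each station $z$. The cable has layers $Y_0=\{z\},Y_1,\dots,Y_{K'}$, with $w$ nodes in each layer after $Y_0$. Consecutive layers are completely joined. The last layer lies in $V_0$, and the others lie in $V_+$.

A cell has at most $2/\gamma+3$ sections, so the spine has length at most $K_0S\le K$. Every path from $\alpha$ to $\sigma\omega$ meets $V_0$ and hence has length at least $K'$. The graph has $O(m)\le n$ nodes.

**Segments.** Let $\psi$ be a unit eigenvector of a block, extended by zero on $V_0$. Its eigenvalue $\lambda$ is positive, because the block is a proper principal submatrix of the Laplacian of a connected graph.

For a station $z=z_j$ with $1\le j\le2p$, let $\Phi$ be the sum of $\psi(z)-\psi(u)$ over its two spine neighbors $u$. Put $M=\max(|\psi(z_{j-1})|,|\psi(z_{j+1})|)$. If $\ell=1$ or $\lambda\le\ell^{-2}$, then

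$$|\Phi|\le\frac4\ell\big(|\psi(z)|+M\big). \tag{3}$$

This is immediate for $\ell=1$. Otherwise write $\lambda=2-2\cos\vartheta$ with $0<\vartheta\le\pi/(2\ell)$. On a segment between stations with end values $t,t'$, the value at position $k$ is

$$\frac{t\sin((\ell-k)\vartheta)+t'\sin(k\vartheta)}{\sin(\ell\vartheta)} .$$

Its absolute value is at most $|t|+|t'|$. Since $\sin(\ell\vartheta)\ge2\ell\vartheta/\pi$, the values at positions $0$ and $1$ differ by at most $\frac\pi{2\ell}(|t|+|t'|)$. Adding the two segments at $z$ proves (3).

**Stations.** We claim that

$$|\Phi|\ge\frac W\ell\,|\psi(z)| \tag{4}$$

on the following ranges. The hypothesis of (3) holds on each of them, since $m\ge2WS$.

| Section | Range of $\lambda$ |
|---|---|
| cable | $(-\infty,\;2W/(Sm)]$ |
| leaf, $\ell>1$ | $[W/(\ell m),\;\ell^{-2}]$ |
| leaf, $\ell=1$ | $[W/m,\;m/2]$ |
| bare | $[W,\infty)$ |

At a bare station, $\Phi=\lambda\psi(z)$, which proves (4).

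At a leaf station, $\lambda=1$ forces $\psi(z)=0$. For $\lambda\ne1$, eliminating the leaves gives

$$\Phi=\lambda\Big(1+\frac m{1-\lambda}\Big)\psi(z).$$

For $\lambda<1$, the coefficient is at least $m\lambda\ge W/\ell$. For $1<\lambda\le m/2$, its absolute value is at least $m-\lambda\ge W$.

At a cable station, let $\mathcal E$ be the sum of $(\psi(u)-\psi(u'))^2$ over the edges $uu'$ of its cable. Let $\bar\psi_k$ be the average of $\psi$ on $Y_k$, so that $\bar\psi_{K'}=0$. For $u\in Y_k$ with $k<K'$, write

$$\psi(u)=\big(\psi(u)-\bar\psi_{k+1}\big)+\sum_{i=k+1}^{K'-1}\big(\bar\psi_i-\bar\psi_{i+1}\big).$$

The first term is an average of $w$ edge differences, and each later term is an average of $w^2$ edge differences. The edge sets are disjoint. By Cauchy–Schwarz,

$$\psi(u)^2\le\Big(\frac1w+\frac{K'}{w^2}\Big)\mathcal E\le\frac{2K'}{w^2}\,\mathcal E\le\frac S{2W}\,\mathcal E. \tag{5}$$

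There are at most $wK'\le m/4$ such nodes $u$. Multiply the eigenvalue equation at each of them by $\psi(u)$ and add:

$$\psi(z)\Phi+\mathcal E=\lambda\sum_u\psi(u)^2\le\frac{2W}{Sm}\cdot\frac m4\cdot\frac S{2W}\,\mathcal E=\frac{\mathcal E}4 .$$

Thus $|\psi(z)\Phi|\ge\mathcal E/2\ge(W/S)\psi(z)^2$, where the last step is (5) at $u=z$. This proves (4) in all cases.

**Opacity.** Combining (3) and (4) gives $|\psi(z)|\le(8/W)M$. By Lemma A.2, $|\psi|\le(8/W)^p$ at $z_p$ and $z_{p+1}$. On the segment between them, $|\psi|\le2(8/W)^p$. By (2), the first edge of this segment is $\delta$-opaque on the section's range, with $\delta=3(8/W)^p$. As $8/W\le n^{-\gamma/4}$ and $N\le n$,

$$2N\sqrt\delta\le4n^{1-\gamma p/8}\le4n^{-C-3}\le\min(n^{-C}/5,\;n^{-2}).$$

It remains to check that the ranges overlap. Order them as cable, leaf sections by decreasing spacing, and bare.

- The cable range and the leaf range of spacing $S$ share $[W/(Sm),2W/(Sm)]$.
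- The leaf ranges of spacings $W\ell$ and $\ell$ share $[W/(\ell m),2W/(\ell m)]$, because $m\ge4W^2S\ge4W^3\ell$.
- The leaf range of spacing $1$ and the bare range share $[W,2W]$.

Each overlap has length at least $W/(Sm)\ge n^{-2}$. Hence every interval of length at most $n^{-2}$ lies in one range, and Lemma A.1 applies. ∎

### A.5 Proof of Proposition 4.1

For $1\le k\le q$, let $\tau_k$ act as $\sigma$ on cells $k,\dots,q$ and as the identity elsewhere. Say that $k$ *separates* two nodes if exactly one of them has cell index at least $k$.

Run the network on the two choices of marks, using the same $(U,\Lambda)$. A star denotes a value in the run with marks $(\alpha,\sigma\omega)$. A matrix $M$ indexed by nodes is *$(\rho,\mu)$-local* if

$$M^*(\tau_kx,\tau_ky)=M(x,y)\qquad\text{for all }\mu<k\le q-\mu,$$

except possibly when $k$ separates $x,y$ and $|c(x)-c(y)|\le\rho$. We call such a pair *exceptional* at $k$. A node quantity $s$ is *$\mu$-local* if $s^*(\tau_kx)=s(x)$ for all $x$ and all $\mu<k\le q-\mu$.

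Transposition preserves locality. So does any entrywise function of $(\rho,\mu)$-local matrices and of $\mu$-local quantities at either index. The diagonal of a $(\rho,\mu)$-local matrix is $\mu$-local. Both notions persist when the parameters increase.

**Lemma A.3.** If $M_1$ is $(\rho_1,\mu)$-local and $M_2$ is $(\rho_2,\mu)$-local, then $M_1M_2$ is $(\rho_1+\rho_2,\;\mu+\max(\rho_1,\rho_2))$-local.

*Proof.* Put $\rho=\max(\rho_1,\rho_2)$. Fix $\mu+\rho<k\le q-\mu-\rho$ and a pair $x,y$ that is not exceptional at $k$ for the parameter $\rho_1+\rho_2$.

For each cell $j$, we find $k_j$ with three properties:

- $|k_j-k|\le\rho$;
- $\tau_{k_j}$ agrees with $\tau_k$ on $x$ and $y$;
- for $z$ in cell $j$, neither $(x,z)$ for $M_1$ nor $(z,y)$ for $M_2$ is exceptional at $k_j$.

If $k$ has these properties, take $k_j=k$. Otherwise, by symmetry, suppose that $k$ separates $x$ from cell $j$ and $|j-c(x)|\le\rho_1$. Move the boundary just past that cell: take $k_j=j+1$ if $c(x)<k\le j$, and $k_j=j$ if $j<k\le c(x)$. The boundary moves by at most $\rho_1$. Node $x$ keeps its side, and $z$ joins it.

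If $y$ was on the side of $x$, it remains there, and no pair is separated. Otherwise $|c(x)-c(y)|>\rho_1+\rho_2$, so $y$ lies more than $\rho_2$ cells beyond $j$. It keeps its side, and $(z,y)$ is not exceptional.

Since $\tau_{k_j}$ permutes cell $j$, substituting $\tau_{k_j}z$ for $z$ gives

$$\sum_{c(z)=j}M_1^*(\tau_kx,z)\,M_2^*(z,\tau_ky)=\sum_{c(z)=j}M_1(x,z)\,M_2(z,y).$$

Summing over $j$ proves the lemma. ∎

Every vector channel in the network has the form $M_aU$. The inner products of two channels are the entries of $M_aM_{a'}^T$. Initially, the matrices $M_a$ are $(1,0)$-local by (1), and the marks are $0$-local.

Suppose that a layer starts with $(\rho,\mu)$-local channel matrices and $\mu$-local scalars. Lemma A.3 gives the following.

1. The inner products are $(2\rho,\mu+\rho)$-local. The mixer therefore produces $(\mu+\rho)$-local scalars and $(\rho,\mu+\rho)$-local channel matrices.
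2. The attention matrices are $(2\rho,\mu+2\rho)$-local.
3. The aggregated channel matrices are $(3\rho,\mu+4\rho)$-local.
4. The aggregated scalars are $(\mu+4\rho)$-local. Indeed, each is the diagonal of the product of an attention matrix with a matrix $(z,y)\mapsto s'(z)$.

After $T$ layers, the scalars are $\mu$-local with $\mu=2(3^T-1)$. For an invariant network, $\rho$ stays equal to $1$, so $\mu=4T$ suffices. In either case the assumption on $q$ gives an integer $k$ with $\mu<k\le q-\mu$. The bijection $\tau_k$ then matches the final scalars of the two runs, so their outputs agree. ∎

### A.6 Proof of Theorem 5.1 and Corollary 5.2

**Impossibility.** Apply Theorem 3.4(a) with $q=4\cdot3^T$, or with $q=9T$ for invariant networks. By Propositions 3.3 and 4.1, some $\varepsilon$-decomposition gives equal outputs for the two targets. Their truncated distances differ whenever $K\ge\operatorname{spd}(\alpha,\omega)$. Hence the reach is less than $\operatorname{spd}(\alpha,\omega)=O(qb)$.

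**The first layer.** Let $k_0=\lfloor b/4\rfloor\ge b/8$, and use the channels $\tilde Z^kU$ for $0\le k\le k_0$. Their inner products with the channel $U$ are the entries of $\tilde Z^k$. Since $\|Z\|\le2\Delta$, for $1\le k\le k_0$ we have

$$\|\tilde Z^k-Z^k\|\le k\varepsilon(2\Delta+1)^{k-1}<\tfrac12\Delta^{-k}.$$

If $k<\operatorname{spd}(i,j)$, then $(Z^k)_{ij}=0$. If $k=\operatorname{spd}(i,j)$, this entry is a sum over shortest paths of terms with a common sign, so its absolute value is at least $\Delta^{-k}$. Thresholding therefore makes $\min(\operatorname{spd}(i,j),k_0+1)$ available to the attention function.

**Tripling.** Say that the channels have *radius $r$* if, for each $0\le r'\le r$, they include $M_{r'}U$, where $M_{r'}$ is nonnegative and has support exactly $\{(i,j):\operatorname{spd}(i,j)\le r'\}$.

In the first layer, apply the heads $\mathbf 1[\operatorname{spd}(i,j)\le r']$, for $r'\le k_0$, to the channel $U$. This gives radius $k_0$. At radius $r$, the supports of the products $M_{r'}M_{r''}^T$ reveal all distances up to $2r$. Applying the corresponding indicator heads to the existing channels gives radius $3r$.

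The attention in layer $T$ therefore knows all distances up to $3^{T-2}k_0$. One head, supported on the marked pair and applied to a constant scalar, delivers the answer to $\alpha$. The reach is $\Omega(3^Tb)$.

**Invariant networks.** After $t$ layers, store $\min(\operatorname{spd}(\alpha,i),tk_0+1)$ at node $i$. The next layer minimizes $\operatorname{spd}(\alpha,j)+\operatorname{spd}(j,i)$ over the nodes $j$ for which the first term is at most $tk_0$ and the second is at most $k_0$. It does so with one indicator head for each possible sum. The reach is at least $Tk_0$. This proves Theorem 5.1.

**The corollary.** For the algorithm, take $\Delta=n$. For impossibility, take $\Delta=\lfloor n^{\gamma/2}\rfloor$, so that $4\le\log_\Delta(1/\varepsilon)=O_\gamma(b)$. If the chain above had $\operatorname{spd}(\alpha,\omega)\le K$, it would have $O(K\Delta)\le n$ nodes and would defeat the network. A correct network therefore requires $K=O_\gamma(3^Tb)$. ∎

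### A.7 Proof of Theorem 5.3

Part (b) follows from Theorem 3.4(b) with $q=4\cdot3^T$, together with Propositions 3.3 and 4.1.

For part (a), define

$$R=(e_\alpha-e_\omega)^T(L+n^{-2}I)^{-1}(e_\alpha-e_\omega)=\max_{g\ne0}\frac{(g_\alpha-g_\omega)^2}{g^TLg+n^{-2}\|g\|^2}.$$

If $\operatorname{spd}(\alpha,\omega)\le K$, Cauchy–Schwarz along a shortest path gives $R\le K$.

Suppose instead that $\operatorname{spd}(\alpha,\omega)\ge K'$. Let $n_k$ be the number of nodes at distance $k$ from $\alpha$. Call $k\in\{0,\dots,K'-1\}$ *thin* if $n_k+n_{k+1}\le4n/K'$. These sums total at most $2n$, so the number $h$ of thin indices is at least $K'/2$.

Let $g_u$ count the thin indices smaller than $\operatorname{spd}(\alpha,u)$. Then $g_\alpha=0$ and $g_\omega=h$. At most $(2n/K')^2$ edges cross each thin step, so

$$g^TLg\le h(2n/K')^2,\qquad n^{-2}\|g\|^2\le h^2/n\le h(2n/K')^2 .$$

It follows that $R\ge K'^3/(16n^2)\ge4K$.

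For $\varepsilon=n^{-4}/10$, the matrix $F=(\tilde Z+n^{-2}I)^{-1}$ exists and is within $2\varepsilon n^4$ of $(L+n^{-2}I)^{-1}$. Hence $F_{\alpha\alpha}+F_{\omega\omega}-2F_{\alpha\omega}$ differs from $R$ by less than $1/2$. The channels $FU$ and $U$ supply the entries of $F$. The mixer stores the diagonal entries, and one attention head compares this expression with $2K$. ∎
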